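# On the Identifiability of Unrequested Classes under Diffusion Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

When a diffusion model with exact scores is guided toward one class of a mixture, its samples end on the support of that class. The other classes never appear in the output, and one might expect them to remain hidden.

We show that they do not. Suppose that the target class is known and is not contained in the convex hull of the other classes. Then, for any single guidance strength $\gamma>1$ and any finite time horizon, the law of the guided sample determines the whole data distribution. This holds for continuous-time DDIM and DDPM in every dimension, with no parametric, smoothness or convexity assumption on the other classes. For DDPM, it is enough to know the law on an arbitrarily small ball. Without the convex hull condition, and under a mild lower bound on the mass of small balls, we prove that the DDPM law still determines the decision region of the target. The ratio of the guided density to the target density continues analytically to that region and tends to zero at its boundary.

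## 1 Introduction

Diffusion guidance [5, 6] steers a diffusion sampler toward a label $\eta_0$ by adding $\gamma\nabla\log p_t(\eta_0\mid\cdot)$ to the score. Cao, Wu and Chandramoorthy [2] studied mixtures whose classes occupy disjoint compact convex sets. They proved that for every $\gamma\ge1$, guided trajectories approach the support of the requested class.

This resembles a confidentiality guarantee. A provider might train on a public class together with several private ones, and answer requests for the public class only. Every output then lies in the public support. At $\gamma=1$ the guarantee is perfect, because the sampler does not use the private classes at all. For $\gamma>1$ they push on the trajectory, and so they affect how the samples are spread over the public support. This suggests an inverse problem:

> *Do the guided samples of one class determine the classes that were never requested?*

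The output law lives on one set and the unknown measure on a disjoint set. The dependence between them is nonlinear and is averaged over all noise levels. It is therefore not clear that anything beyond a few summaries of the unknown measure survives.

### 1.1 Main contributions

- **Identification of all other classes.** If the target protrudes beyond the other classes in a given direction, then the guided law determines their supports, weights and distributions (Theorem 1 for DDIM, Theorem 3 for DDPM). This includes classes that lie behind other classes, and it includes individual training points. Consistent estimation from guided samples follows (Corollary 2).
- **The decision region in any configuration.** Even when the target is surrounded, the DDPM law determines the set of points closer to the target than to the other classes, provided that these classes satisfy a small-ball condition (Theorem 4).

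Thus the output carries no information about the other classes at $\gamma=1$, and it determines them at every $\gamma>1$. These are uniqueness theorems. We do not claim a rate of estimation.

### 1.2 Related works

**The law of guided samples.** Chidambaram et al. [4] showed in one dimension that strong guidance moves samples to the edge farthest from a competing class, so the output does depend on that class. Gaussian and Gaussian-mixture models are analyzed in [1, 9, 14]. For general data, Skreta et al. [13] identified the Feynman–Kac potential that separates the guided process from the powered density. Jiang and Ma [7] wrote the guided DDIM density at a positive stopping time as a path integral, and Luo, Yao and Li [8] gave ODE and SDE representations that allow score errors. Our density formulas (4) and (6) are zero-noise versions of these identities, and we do not count them as contributions. All of these works pass from the data to the output. We know of no earlier uniqueness theorem in the opposite direction.

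**Extraction of training data.** Attacks such as [3] rely on a model reproducing its training examples. In our setting no hidden point is ever generated.

**Inverse problems.** We locate a perturbation through the exponential growth rate of its Laplace transform. This idea comes from Simon's local Borg–Marchenko theorem [12]. Our Lemma A.2 also uses Phragmén's inversion formula [10], and its choice of points is in the spirit of Pólya peaks.

### 1.3 Organization

Section 2 describes the samplers. Sections 3 and 4 state and explain the results for DDIM and DDPM, and Section 5 lists open questions. The appendices contain all proofs.

### 1.4 Notation

For a compact $A\subset\mathbb R^d$, let $h_A(x)=\max_{y\in A}\langle x,y\rangle$. The density of $\mathcal N(0,sI)$ is $G_s$. For a finite signed measure $\mu$, we write $\mu_s=\mu*G_s$, and $|\mu|$ is its variation. The open ball with center $y$ and radius $\varepsilon$ is $\mathcal B(y,\varepsilon)$, and $(B_s)$ is a standard Brownian motion.

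## 2 Background

### 2.1 Target and hidden classes

**Assumption 1.** The target $f$ is a probability density supported on a compact convex set $K$ with nonempty interior, and $\inf_Kf>0$. The data distribution is proportional to $f+\nu$. Here the *hidden measure* $\nu$ is a nonzero finite positive measure whose support $H$ is compact and disjoint from $K$. The points of $K$ carry the label $\eta_0$.

For a mixture $\sum_\eta w_\eta p_\eta$ as in [2], we have $f=p_{\eta_0}$ and $\nu=w_{\eta_0}^{-1}\sum_{\eta\ne\eta_0}w_\eta p_\eta$. The other classes are the restrictions of $\nu$ to the connected components of $H$. So $\nu$ determines their number, weights and densities.

We say that $K$ *protrudes beyond $\nu$ in the direction* $\theta\in\mathbb S^{d-1}$ if $h_H(\theta)<h_K(\theta)$. Such a direction exists exactly when $K\not\subset\operatorname{conv}H$. In a mixture of disjoint compact convex classes, every class containing an extreme point of the convex hull of the data has this property. If there are two classes, both have it.

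The *decision region* of the target is
$$\Omega_\nu=\{z:\operatorname{dist}(z,K)<\operatorname{dist}(z,H)\}.$$

### 2.2 The guided samplers

Fix $\gamma>1$ and $0<T<\infty$. Let $p_t$ be the law of the labeled data after time $t$ of the noising process $dy_t=-y_t\,dt+\sqrt2\,dB_t$. Put $b_t=\nabla\log p_{T-t}+\gamma\nabla\log p_{T-t}(\eta_0\mid\cdot)$. Guided DDIM and guided DDPM are, respectively,
$$dx_t=(x_t+b_t(x_t))\,dt,\qquad dx_t=(x_t+2b_t(x_t))\,dt+\sqrt2\,dB_t.$$
Both start from $x_0\sim\mathcal N(0,I)$, which carries no information about $\nu$. We write $Q^{\rm DDIM}_\nu$ and $Q^{\rm DDPM}_\nu$ for the weak limits of the law of $x_t$ as $t\to T$. Lemmas B.1 and C.1 show that these limits exist and are carried by $K$.

Set $s=e^{2(T-t)}-1$, $S=e^{2T}-1$ and $Z_s=e^{T-t}x_t$. For a compactly supported signed measure $\mu$, let $\rho^\mu(s,z)=\mu_s(z)/f_s(z)$. Define
$$\ell=\log(1+\rho^\nu),\qquad g_s=f_s\,e^{-(\gamma-1)\ell(s,\cdot)},\qquad V=\tfrac12\gamma(\gamma-1)|\nabla\ell|^2.$$
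The samplers now run from $s=S$ down to $s=0$, starting from $Z_S\sim\pi:=G_{1+S}$. DDIM solves
$$\frac{dZ_s}{ds}=-\frac12\nabla\log g_s(Z_s).\tag{1}$$
For DDPM, the process $r\mapsto Z_{S-r}$ has drift $\nabla\log g_{S-r}$ and is driven by a standard Brownian motion.

Since $g_s=f_s^\gamma(f_s+\nu_s)^{1-\gamma}$, and both $f_s$ and $f_s+\nu_s$ solve the heat equation,
$$\partial_s\log g=\tfrac12\Delta\log g+\tfrac12|\nabla\log g|^2-V.\tag{2}$$
Finally, put
$$\psi=\pi/g_S=(\pi/f_S)\,e^{(\gamma-1)\ell(S,\cdot)}.\tag{3}$$

## 3 Results for DDIM

### 3.1 Summary of main results

**Theorem 1.** *Under Assumption 1, let $f$ be Hölder continuous on $K$. Let $\nu,\nu'$ be hidden measures such that $K$ protrudes beyond both in a common direction. If $Q^{\rm DDIM}_\nu=Q^{\rm DDIM}_{\nu'}$, then $\nu=\nu'$.*

The proof is in Appendix B.2.

**Remark 1.** The observer knows $f$, $\gamma$ and $T$, and sees one output law. Seeds, trajectories and scores are not observed. If the target is known to be uniform on its support, then $f$ can also be read from the output, whose support is $K$.

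**Corollary 2.** *Let $H_0$ be a compact set disjoint from $K$, with $h_{H_0}(\theta)<h_K(\theta)$ for some $\theta$. Let $\mathcal M$ be the set of positive measures on $H_0$ with mass in $[1/A,A]$. Consider DDIM with $f$ Hölder continuous on $K$, or DDPM. There are estimators $\hat\nu_n$, computed from $n$ independent guided samples, such that $\hat\nu_n\to\nu$ weakly almost surely for every $\nu\in\mathcal M$.*

The proof is in Appendix C.4.

### 3.2 Intuition: seeds far beyond the target

For $x\in\operatorname{int}K$, let $z_s(x)$ be the solution of (1) with $z_0(x)=x$. The output density is $fu$, where
$$u(x)=\psi(z_S(x))\exp\Big(-\int_0^SV(s,z_s(x))\,ds\Big).\tag{4}$$

Consider a seed $z$ of large norm $R$, in a direction in which $K$ protrudes. Along its trajectory, $\rho^\nu$ is exponentially small in $R$. The potential $V$ is quadratic in this small quantity, whereas $\log\psi$ contains a linear term. The problem therefore linearizes.

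Replacing $\nu$ by $\nu'=\nu+\mu$ changes $\log\psi$ by about $(\gamma-1)\rho^\mu(S,z)$. It also moves the seed that leads to $x$, and this effect has the same order and the opposite sign. Along a suitable sequence of seeds, the net change in $\log u$ is
$$(1+o(1))\,(\gamma-1)(1-e^{-2T})\,\rho^\mu(S,z).\tag{5}$$
Up to a known factor, $\rho^\mu(S,\cdot)$ is a Laplace transform of $\mu$.

The difficulty is that $\mu$ is signed. Its transform can oscillate, and can be smaller than that of $|\mu|$ by more than any power of $R$. Lemma A.2 supplies points at which the transform is large enough and also controls its own derivatives. At those points (5) holds, and its value is nonzero.

## 4 Results for DDPM

### 4.1 Summary of main results

Say that two output laws *agree locally* if their restrictions to some Borel subset of $K$ with positive volume are proportional.

**Theorem 3.** *Under Assumption 1, let $\nu,\nu'$ be hidden measures such that $K$ protrudes beyond both in a common direction. If $Q^{\rm DDPM}_\nu$ and $Q^{\rm DDPM}_{\nu'}$ agree locally, then $\nu=\nu'$.*

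The proof is in Appendix C.2.

Call $\nu$ *thick* if for each $y\in H$ there are $c,p>0$ such that $\nu(\mathcal B(y,\varepsilon))\ge c\varepsilon^p$ for all $0<\varepsilon\le1$. Finitely supported measures are thick. So are finite mixtures of densities bounded below on convex bodies.

Call $y\in H$ *visible* if some closed ball $\overline{\mathcal B}(b,\operatorname{dist}(b,K))$ meets $H$ only at $y$, and $y$ lies on its boundary.

**Theorem 4.** *Under Assumption 1, let $\nu$ be thick. Then $dQ^{\rm DDPM}_\nu/df$ extends to a positive real-analytic function on $\Omega_\nu$ that tends to zero at every point of $\partial\Omega_\nu$. If $\nu'$ is also thick and the two output laws agree locally, then:*

1. *$\Omega_\nu=\Omega_{\nu'}$;*
2. *every visible point of $H$ belongs to $\operatorname{supp}\nu'$;*
3. *if $K\not\subset\operatorname{conv}H$, then $\nu=\nu'$.*

The proof is in Appendix C.3.

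**Remark 2.** Part 3 places no geometric condition on $\nu'$. Consider the mixtures of [2] whose densities are all bounded below on their supports. In this family, a protruding class and its guided DDPM law identify the mixture, and no direction has to be known in advance.

### 4.2 Intuition: continuing the density beyond its support

The output density is again $fu$, now with
$$u(x)=\mathbb E\Big[\psi(x+B_S)\exp\Big(-\int_0^SV(s,x+B_s)\,ds\Big)\Big].\tag{6}$$
The factor $f$ confines the samples to $K$, but $u$ is defined on all of $\mathbb R^d$.

Inside $\Omega_\nu$, the potential is $O(e^{-c/s})$, which makes $u$ analytic there. Its values on a small part of $K$ therefore determine it on all of $\Omega_\nu$. Just outside $\Omega_\nu$ the potential has order $s^{-2}$, which forces $u$ to vanish on the boundary. If $K$ protrudes, then $\Omega_\nu$ contains the far part of a cone, and we can linearize there as for DDIM.

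## 5 Discussion

Guided samples stay on the requested support, yet their law can determine everything outside it. Three questions remain open.

- **Surrounded targets.** When $K\subset\operatorname{conv}H$, we recover the decision region and the visible points from DDPM. We do not know whether the rest of $\nu$ is determined.
- **Rates.** The proofs use exponentially small effects, and for DDPM they use analytic continuation. We expect nonparametric recovery to be severely ill-conditioned, so our results should not be read as a practical attack.
- **Other regimes.** We assume exact scores, continuous time and a finite horizon. In particular, the linear term behind Theorems 1 and 3 comes from the initial noise level, and the case $T=\infty$ would need a different argument.

## References

[1] A. Bradley and P. Nakkiran. Classifier-free guidance is a predictor-corrector. arXiv:2408.09000, 2024.

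[2] R. Cao, Y. Wu and N. Chandramoorthy. On the robustness of distribution support under diffusion guidance. arXiv:2605.07220, 2026.

[3] N. Carlini et al. Extracting training data from diffusion models. USENIX Security, 2023.

[4] M. Chidambaram, K. Gatmiry, S. Chen, H. Lee and J. Lu. What does guidance do? A fine-grained analysis in a simple setting. arXiv:2409.13074, 2024.

[5] P. Dhariwal and A. Nichol. Diffusion models beat GANs on image synthesis. NeurIPS, 2021.

[6] J. Ho and T. Salimans. Classifier-free diffusion guidance. arXiv:2207.12598, 2022.

[7] E. Jiang and Z. Ma. Analytic distribution of classifier-free guidance for schedule design. arXiv:2607.19725, 2026.

[8] P. Luo, Y. Yao and B. Li. Guidance-induced activation of score estimation errors in diffusion models. arXiv:2611.28451, 2026.

[9] D. Pfrommer, C. Yuan, F. Permenter and A. Jadbabaie. Understanding mode collapse in diffusion models under classifier-free guidance. arXiv:2611.33719, 2026.

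[10] E. Phragmén. Sur une extension d'un théorème classique de la théorie des fonctions. Acta Math. 28, 1904.

[11] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[12] B. Simon. A new approach to inverse spectral theory, I. Fundamental formalism. Ann. of Math. 150, 1999.

[13] M. Skreta et al. Feynman–Kac correctors in diffusion: annealing, guidance, and product of experts. ICML, 2025.

[14] Y. Wu, M. Chen, Z. Li, M. Wang and Y. Wei. Theoretical insights for diffusion guidance: a case study for Gaussian mixture models. arXiv:2403.01639, 2024.

## Appendix A. Technical lemmas

Primes denote objects built from $\nu'$. Fix $D$ such that $K\cup H\cup H'\subset\mathcal B(0,D)$, and let $d_0=\operatorname{dist}(K,H\cup H')$. The positive constants $c,C$ may depend on $f,\nu,\nu',\gamma,T$ and may change from line to line. Throughout, $0<s\le S$.

Let $P$ be the projection onto $K$. Let $m_s(z)=z+s\nabla\log f_s(z)\in K$ be the posterior mean under $f$. For $|y|\le D$, define
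$$k(s,z,y)=\frac{G_s(z-y)}{f_s(z)},\qquad\Phi_y(z)=\tfrac12\big(|z-y|^2-\operatorname{dist}(z,K)^2\big).$$
Then $\rho^\mu=\int k\,d\mu$ and $\Omega_\nu=\{z:\min_{y\in H}\Phi_y(z)>0\}$. Moreover, $\nabla\Phi_y(z)=Pz-y$, and
$$\Phi_y(z)=\langle z-Pz,Pz-y\rangle+\tfrac12|Pz-y|^2=h_K(z)-\langle z,y\rangle+O(1).\tag{7}$$
The last equality follows from $\Phi_y(z)=\max_{a\in K}\{\langle z,a-y\rangle+(|y|^2-|a|^2)/2\}$.

**Lemma A.1.** *Let $\mu=\nu'-\nu$ and $r=\rho^\nu+\rho^{\nu'}$.*

*(a) $e^{-\Phi_y(z)/s}\le k(s,z,y)\le C\big((1+|z|)/s\big)^d\,e^{-\Phi_y(z)/s}$.*

*(b) For $j=1,2$, we have $\|\nabla^jk\|\le Cs^{-j}k$ and $\|\nabla^j\ell\|\le Cs^{-j}\min(1,\rho^\nu)$. Also, $\nabla^2\log f_s\succeq-I/s$.*

*(c) $|\ell'-\ell-\rho^\mu|+s|\nabla(\ell'-\ell-\rho^\mu)|+s^2|V'-V|\le C\min(1,r)\,\rho^{|\mu|}$.*

*(d) If $f$ is bounded, then $|m_s(z)-Pz|\le C\sqrt s$ for all $z$.*

In particular, $\rho^\nu$, $|\nabla\ell|$, $\|\nabla^2\ell\|$ and $V$ are $O(e^{-c/s})$ on compact subsets of $\Omega_\nu$, and $V\le Cs^{-2}$ everywhere.

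Define the Laplace transforms
$$L_\mu(\xi,t)=\int e^{\langle\xi,y\rangle-t|y|^2/2}\mu(dy),\qquad L_\mu(\xi)=L_\mu(\xi,1/S).$$
Then $\rho^\mu(s,z)=(L_\mu/L_f)(z/s,1/s)$. The function $\log L_f$ is convex in $\xi$ and has bounded first derivatives in $(\xi,t)$. Part (a) with $y=0$ gives
$$\log L_f(\xi)=h_K(\xi)+o(|\xi|).\tag{8}$$

**Lemma A.2 (peak points).** *Let $\mu\ne0$ be a finite signed measure with compact support $M$, and let $L(\zeta)=\int e^{\langle\zeta,y\rangle}\mu(dy)$ for $\zeta\in\mathbb C^d$. Let $\Theta\subset\mathbb S^{d-1}$ be open and nonempty. There exist $\theta\in\Theta$, a constant $C$, points $\xi_j\in\mathbb R^d$ with $|\xi_j|\to\infty$ and $\xi_j/|\xi_j|\to\theta$, and bounded vectors $b_j$ with $\langle b_j,\theta\rangle\to h_M(\theta)$, such that*

*(a) $\log|L(\xi_j)|=h_M(\xi_j)+o(|\xi_j|)$;*

*(b) for all $x,x'\in\mathbb R^d$,*
$$|L(\xi_j+x+ix')|\le|L(\xi_j)|\exp\big(\langle b_j,x\rangle+C|x|^2/|\xi_j|+C|x'|\big).$$

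**Setting for Theorems 1 and 3.** Both proofs argue by contradiction. Suppose that $\mu=\nu'-\nu\ne0$, and let $M=\operatorname{supp}\mu\subset H\cup H'$. By hypothesis, there are $\omega>0$ and an open cone $\Gamma$ such that
$$h_K(x)-h_{H\cup H'}(x)\ge\omega|x|\qquad(x\in\Gamma).\tag{9}$$
Put $\Xi=h_K-h_M$, so that $\Xi(x)\ge\omega|x|$ on $\Gamma$. We apply Lemma A.2 to the measure $e^{-|y|^2/2S}\mu(dy)$, whose transform is $L_\mu$, with $\Theta=\Gamma\cap\mathbb S^{d-1}$.

### A.1 Proof of Lemma A.1

(a) The lower bound holds because $|z-a|\ge\operatorname{dist}(z,K)$ for all $a\in K$. For the upper bound, let $\varepsilon=s/(S(1+|z|))\le1$. The set $(1-\varepsilon)Pz+\varepsilon K$ lies in $K$ and has $f$-mass at least $c\varepsilon^d$. Its points satisfy $|z-a|^2\le(\operatorname{dist}(z,K)+2D\varepsilon)^2\le\operatorname{dist}(z,K)^2+Cs$. Restrict the integral defining $f_s(z)$ to this set.

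(b) Let $\Sigma$ be the posterior covariance under $f$, so that $0\preceq\Sigma\preceq D^2I$. Then
$$\nabla\log k=(y-m_s)/s,\qquad\nabla^2\log k=-\Sigma/s^2,\qquad\nabla^2\log f_s=\Sigma/s^2-I/s.$$
These give the bounds on $k$ and $f_s$. Integrating against $\nu$ and differentiating $\log(1+\rho^\nu)$ gives the bounds on $\ell$.

(c) Let $\rho_\tau=(1-\tau)\rho^\nu+\tau\rho^{\nu'}$. Then
$$\ell'-\ell-\rho^\mu=-\rho^\mu\int_0^1\frac{\rho_\tau}{1+\rho_\tau}\,d\tau.$$
Together with (b), this bounds the first two terms and gives $|\nabla(\ell'-\ell)|\le C\rho^{|\mu|}/s$. For the last term, use $|V'-V|\le C(|\nabla\ell|+|\nabla\ell'|)\,|\nabla(\ell'-\ell)|$.

(d) We adapt the polar-coordinate argument of the tilted-mean lemma in [2]. It suffices to bound the posterior mean of $|a-Pz|$. At the cost of a factor $\sup f/\inf_Kf$, we may take $f$ uniform. Write $a=Pz+te$ with $|e|=1$. Given $e$, the posterior density of $t$ is proportional to
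$$t^{d-1}e^{-t^2/2s}\cdot e^{-t\langle e,Pz-z\rangle/s}\,\mathbf 1\{Pz+te\in K\}.$$
By convexity, the last two factors are nonincreasing in $t$ for every $e$ pointing into $K$. The mean of $t$ is therefore at most $\mathbb E|B_s|\le\sqrt{ds}$. ∎

### A.2 Proof of Lemma A.2

**Step 1: a tangent ball.** Pick $\theta_0\in\Theta$, and let $y_*$ be a point of $M$ farthest from $-A_0\theta_0$. Write $y_*+A_0\theta_0=A\theta$ with $|\theta|=1$ and $A>0$. For large $A_0$, we have $\theta\in\Theta$.

Translate so that $y_*=0$, which only shifts the vectors $b_j$, and normalize so that $|\mu|(\mathbb R^d)=1$. Now $M\subset\overline{\mathcal B}(-A\theta,A)$. Hence, for $R>0$ and $x\in\mathbb R^d$,
$$0\le h_M(R\theta+x)\le A\big(|R\theta+x|-R-\langle\theta,x\rangle\big)\le\frac{A|x|^2}{2R}.\tag{10}$$

**Step 2: points where $L$ is not small.** We claim that for every $\varepsilon>0$ there is $w\in\mathbb R^d$ such that $e^{\varepsilon R}|L(R\theta+w)|$ is unbounded on $R\ge0$. Suppose that this fails for some $\varepsilon$. Choose $b\in(-\varepsilon,0)$ with $|\mu|\{y:\langle\theta,y\rangle=b\}=0$. Expanding the exponential gives
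$$\int\Big(1-\exp\big(-e^{R(\langle\theta,y\rangle-b)}\big)\Big)e^{\langle w,y\rangle}\mu(dy)=\sum_{n\ge1}\frac{(-1)^{n-1}}{n!}e^{-nRb}L(nR\theta+w).$$
As $R\to\infty$, the right side is $O(e^{-R(\varepsilon+b)})$, and the left side tends to $\int_{\langle\theta,y\rangle>b}e^{\langle w,y\rangle}\mu(dy)$. This holds for every $w$. By uniqueness of Laplace transforms, $\mu$ vanishes on the half-space $\{\langle\theta,y\rangle>b\}$. That contradicts $0\in M$.

Letting $\varepsilon\to0$, we obtain $R_j\to\infty$ and $w_j=o(R_j)$ with $\log|L(R_j\theta+w_j)|\ge-o(R_j)$.

**Step 3: penalized maximization.** Let $x_j$ maximize
$$x\mapsto\log|L(R_j\theta+x)|-A|x|^2/R_j$$
over $\mathbb R^d$. By (10), this function is at most $-A|x|^2/(2R_j)$. By Step 2, its maximum is at least $-o(R_j)$. Thus $x_j=o(R_j)$, and $\xi_j=R_j\theta+x_j$ satisfies (a).

Put $b_j=2Ax_j/R_j\to0$, and define the entire function
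$$F(\zeta)=\frac{L(\xi_j+\zeta)}{L(\xi_j)}\exp\Big(-\langle b_j,\zeta\rangle-\frac A{R_j}\sum_{l=1}^d\zeta_l^2\Big).$$
Maximality says that $|F|\le1$ on $\mathbb R^d$.

**Step 4: complex arguments.** By (a),
$$|L(\xi_j+x+ix')|\le|L(\xi_j)|\,e^{o(R_j)+C|x|}.$$
This gives (b) when $\max(|x|,|x'|)\ge R_j$. It also gives $|F(\zeta)|\le e^{CR_j}$ for $|\zeta|\le3R_j$.

Now let $|x|\le R_j$ and $x'=\tau e$, with $|e|=1$ and $0\le\tau\le R_j$. On the upper half-disc of radius $2R_j$, the function $t\mapsto\log|F(x+te)|$ is subharmonic. It is at most $0$ on the diameter and at most $CR_j$ on the arc. The harmonic measure of the arc from $i\tau$ is $\frac4\pi\arctan\frac\tau{2R_j}\le\tau/R_j$. The two-constants theorem [11] gives $|F(x+ix')|\le e^{C\tau}$. Since $|\xi_j|/R_j\to1$, part (b) follows. ∎

## Appendix B. Proofs for guided DDIM

### B.1 The output law

Let $\alpha\in(0,1)$ be a Hölder exponent of $f$. On compact subsets of $\operatorname{int}K$, differentiating the Gaussian kernel and using Lemma A.1 gives
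$$|\nabla\log g_s|\le Cs^{(\alpha-1)/2},\qquad\|\nabla^2\log g_s\|\le Cs^{\alpha/2-1}.\tag{11}$$
Both bounds are integrable at $s=0$. For $s$ bounded away from $0$, the vector field in (1) is globally Lipschitz. Hence $z_s(x)$ exists and is unique on $[0,S]$. Solutions also depend continuously on their initial time and position near $\{0\}\times\operatorname{int}K$. In particular, the function $u$ in (4) is positive and continuous on $\operatorname{int}K$.

**Lemma B.1.** *The law $Q^{\rm DDIM}_\nu$ exists and has density $fu$ on $\operatorname{int}K$. Almost every $z\in\mathbb R^d$ equals $z_S(x)$ for some $x\in\operatorname{int}K$.*

*Proof.* Let $q_s$ be the density of $Z_s$. Along trajectories, the continuity equation gives $\frac d{ds}\log q_s=\frac12\Delta\log g_s$, while (2) gives $\frac d{ds}\log g_s=\frac12\Delta\log g_s-V$. Therefore
$$q_s(Z_s)=g_s(Z_s)\,\psi(Z_S)\exp\Big(-\int_s^SV(t,Z_t)\,dt\Big).$$
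It follows that $q_s\to fu$ locally uniformly on $\operatorname{int}K$.

Since $g_s\le f_s$ and $V\ge0$, for any compact $K_1\subset\operatorname{int}K$ and any $A>0$,
$$\limsup_{s\to0}\mathbb P(Z_s\notin K_1)\le\mathbb P(\psi(Z_S)>A)+A\int_{K\setminus K_1}f.$$
The right side is made arbitrarily small by choosing first $A$ and then $K_1$. This proves the first claim. It also shows that $Z_s$ almost surely has a limit point $x\in\operatorname{int}K$ as $s\to0$. Continuous dependence then gives $Z_S=z_S(x)$. ∎

### B.2 Proof of Theorem 1

By continuity, $u=u'$ on $\operatorname{int}K$. Take a seed $z=z_S(x)\in\Gamma$ with $R=|z|$ large. Write $z_s=z_s(x)$ and $e_s=z'_s(x)-z_s(x)$. Constants do not depend on $x$ unless stated.

**Step 1: the trajectory stays away from the hidden classes.** Let $\sigma=\sqrt s$. By (1) and Lemma A.1(b,d),
$$\sigma\frac{dz_s}{d\sigma}=z_s-m_s(z_s)+(\gamma-1)s\nabla\ell=z_s-Pz_s+\varepsilon_s,\qquad|\varepsilon_s|\le C\sigma+C\min(1,\rho^\nu).$$
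In particular, $\frac d{d\sigma}(z_s/\sigma)=O(\sigma^{-2})$, so
$$z_s=\sqrt{s/S}\,z+O(1).\tag{12}$$

For $y\in H\cup H'$, identity (7) yields
$$\frac d{d\sigma}\frac{\Phi_y(z_s)}\sigma=\frac1{\sigma^2}\Big(-\frac12|Pz_s-y|^2+\langle Pz_s-y,\varepsilon_s\rangle\Big).$$
Fix a small constant $r_0>0$. Wherever $\rho^\nu(s,z_s)\le r_0$, the right side is at most $\sigma^{-2}(-d_0^2/4+C\sigma)$, and hence at most $-d_0^2/(8\sigma^2)+C$. If this condition holds on $[s,S]$, integration gives
$$\frac{\Phi_y(z_s)}s\ge\frac{h_K(z)-\langle z,y\rangle}{\sqrt{sS}}+\frac{d_0^2}{8s}-\frac C{\sqrt s}.$$
By Lemma A.1(a) and (9), we then have
$$r(s,z_s)\le CR^de^{-c/s}e^{-\omega R/S},\qquad\rho^{|\mu|}(s,z_s)\le CR^de^{-c/s}e^{-\Xi(z)/\sqrt{sS}}.\tag{13}$$
For large $R$, the first bound is below $r_0/2$, and it holds at $s=S$ directly by Lemma A.1(a). By continuity, (13) holds on all of $(0,S]$.

**Step 2: the two trajectories are close.** From (1),
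$$\frac{de_s}{ds}=-\frac12\big[\nabla\log f_s(z_s+e_s)-\nabla\log f_s(z_s)\big]+\frac{\gamma-1}2\big[\nabla\ell'(s,z_s+e_s)-\nabla\ell(s,z_s)\big].\tag{14}$$
Near $s=0$, both trajectories are near $x$. So (11), Lemma A.1 and Grönwall's inequality give $e_s=O(e^{-c/s})$, with constants depending on $x$. Thus $|e_s|\le s$ for small $s$, and $e_s/\sqrt s\to0$.

While $|e_s|\le s$, Lemma A.1(b) shows that $k(s,\cdot,y)$ varies by a bounded factor on the segment from $z_s$ to $z_s+e_s$. Hence (13) holds on that segment, and $\|\nabla^2\ell'\|\le C$ there. Using $\nabla^2\log f_s\succeq-I/s$ and Lemma A.1(c), we get
$$\frac{d|e_s|}{ds}\le\Big(\frac1{2s}+C\Big)|e_s|+\frac Cs\rho^{|\mu|}(s,z_s).$$
Therefore
$$|e_s|\le C\sqrt s\int_0^st^{-3/2}\rho^{|\mu|}(t,z_t)\,dt\le CR^de^{-c/s}e^{-\Xi(z)/\sqrt{sS}}.\tag{15}$$
For large $R$ this is at most $s/2$. So (15) holds on all of $(0,S]$.

**Step 3: linearization.** We subtract the logarithms of (4) for $\nu'$ and $\nu$, using (3). The gradient of $\log(\pi/f_S)$ at $w$ is $w/(S(1+S))+O(1)$. By Lemma A.1(b,c),
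$$\ell'(S,z+e_S)-\ell(S,z)=\rho^\mu(S,z)+O\big(r\,(\rho^{|\mu|}+|e_S|)\big),$$
$$|V'(s,z_s+e_s)-V(s,z_s)|\le Cs^{-3}\,r\,(\rho^{|\mu|}+|e_s|).$$
Put $N=\rho^\mu(S,z)$. By (13) and (15), the equality $u'(x)=u(x)$ becomes
$$\frac{\langle z,e_S\rangle}{S(1+S)}+(\gamma-1)N=O(|e_S|)+O\big(R^{2d}e^{-(\Xi(z)+\omega R)/S}\big).\tag{16}$$

**Step 4: choice of seeds.** Seeds of the form $z_S(x)$ are dense by Lemma B.1. So we may choose a sequence of them with $|z/S-\xi_j|\le1$ and $|L_\mu(z/S)|\ge|L_\mu(\xi_j)|/2$. Lemma A.2 then holds at $z/S$, with an extra constant factor in (b). We suppress the index $j$.

By Lemma A.2(a) and (8),
$$|N|=e^{-\Xi(z)/S+o(R)}.$$
Call a quantity *negligible* if it is $O(|N|e^{-cR})$. The last term of (16) is negligible.

Let $\Lambda=L_\mu/L_f$, viewed as a function of $(\xi,t)$, and let $\xi(s)=z_s/s$. We claim that for some fixed $\delta\in(0,S/2)$,
$$\big(|\Lambda|+|\nabla_\xi\Lambda|+|\partial_t\Lambda|\big)(\xi(s),1/s)\le C|N|e^{-cR(S-s)},\qquad S-\delta\le s\le S.\tag{17}$$

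For $t\ge1/S$ and a standard Gaussian vector $\chi$,
$$L_\mu(\xi,t)=\mathbb E\,L_\mu\big(\xi+i\sqrt{t-1/S}\,\chi\big),\qquad\partial_tL_\mu=-\tfrac12\Delta_\xi L_\mu.$$
Combine these with Lemma A.2(b) and Cauchy's estimates on unit polydiscs. For $t\in[1/S,2/S]$, the function $L_\mu$ and its first derivatives at $(\xi(S)+w,t)$ are bounded by
$$C|L_\mu(\xi(S))|\exp\big(\langle b_j,w\rangle+C|w|^2/R\big).$$
By (12), we need this for $w=\xi(s)-\xi(S)=\kappa\,\xi(S)+O(1)$, where $\kappa=\sqrt{S/s}-1$. The exponent is then at most $\kappa\,(h_M(\xi(S))+o(R))+C\kappa^2R+O(1)$.

For the denominator, convexity and (8) give
$$\log\frac{L_f(\xi(s),1/s)}{L_f(\xi(S))}\ge\kappa\log\frac{L_f(\xi(S))}{L_f(0)}-O(1)=\kappa\big(h_K(\xi(S))-o(R)\big)-O(1).$$
Now $\Xi(\xi(S))\ge\omega R/S$ and $\kappa\ge(S-s)/(2S)$, and the first derivatives of $\log L_f$ are bounded. Taking $\delta$ small proves (17).

**Step 5: the two linear terms do not cancel.** Let
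$$I=\int_{S-\delta}^S\nabla_\xi\Lambda(\xi(s),1/s)\,ds.$$
By Step 1, on $[S-\delta,S]$ we have
$$\frac{d\xi(s)}{ds}=-\frac{z_s}{2s^2}+O(1)=-\frac z{2S^2}+O\big(1+R(S-s)\big).$$
Integrate the derivative of $\Lambda(\xi(s),1/s)$ over this interval and use (17). This gives
$$N=-\frac{\langle z,I\rangle}{2S^2}+O(|N|/R).\tag{18}$$

On the same interval, $\nabla\rho^\mu=s^{-1}\nabla_\xi\Lambda$. So (13), (14) and Lemma A.1(c) give
$$\frac{de_s}{ds}=\frac{\gamma-1}{2s}\nabla_\xi\Lambda(\xi(s),1/s)+O(|e_s|)+\text{negligible}.$$
The initial value $e_{S-\delta}$ is negligible by (15). By Grönwall's inequality and (17), $|e_s|\le C|N|R^{-1}e^{-cR(S-s)}$ up to a negligible term. Substituting this back,
$$e_S=\frac{\gamma-1}{2S}\,I+O(|N|/R^2),\qquad|e_S|\le C|N|/R.$$
Together with (18), this yields $\langle z,e_S\rangle=-(\gamma-1)SN+O(|N|/R)$. Equation (16) now reads
$$(\gamma-1)\frac S{1+S}\,N=O(|N|/R).$$
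Since $N\ne0$ and $R\to\infty$, this is a contradiction. ∎

## Appendix C. Proofs for guided DDPM

### C.1 The output law

In this appendix, $u$ is the function (6). We first rewrite it. Completing the square gives
$$\frac{G_S(z-x)\,\pi(z)}{f_S(z)}=e^{|x|^2/2S^2}\,\frac{\pi\big(z-(1+1/S)x\big)}{L_f(z/S)}.$$
Let $W$ be a Brownian bridge on $[0,S]$ from $0$ to an independent endpoint $W_S\sim\pi$. Put $Y_s=(1+s/S^2)x+W_s$. Conditioning on the endpoint in (6) gives $u(x)=e^{|x|^2/2S^2}U(x)$, where
$$U(x)=\mathbb E\Big[\frac{e^J}{L_f(Y_S/S)}\Big],\qquad J=(\gamma-1)\ell(S,Y_S)-\int_0^SV(s,Y_s)\,ds.\tag{19}$$
The integrand is at most $Ce^{C(|x|+|W_S|)}$, even if $V$ is dropped. With $\beta=(1+S)/S^2$, we have $Y_S/S\sim\mathcal N(\beta x,\beta I)$.

**Lemma C.1.** *The law $Q^{\rm DDPM}_\nu$ exists and has density $fu$. The function $u$ is upper semicontinuous on $\mathbb R^d$, and it is positive and real-analytic on $\Omega_\nu$.*

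*Proof.* Fix $s>0$. On $[s,S]$, the drift is Lipschitz with linear growth, so Girsanov's theorem applies. By Itô's formula and (2), the density of the sampler's path $(Z_t)_{s\le t\le S}$ relative to Brownian motion is
$$\frac{g_s(Z_s)}{g_S(Z_S)}\exp\Big(-\int_s^SV(t,Z_t)\,dt\Big).$$
Brownian motion is reversible with respect to Lebesgue measure. So, with $X_t=X_0+B_t$ and $X_0\sim f$, every bounded continuous $\varphi$ satisfies
$$\mathbb E\,\varphi(Z_s)=\mathbb E\Big[\varphi(X_s)\,e^{-(\gamma-1)\ell(s,X_s)}\,\psi(X_S)\exp\Big(-\int_s^SV(t,X_t)\,dt\Big)\Big].$$
Here $\mathbb E\psi(X_S)=\int\pi\,e^{(\gamma-1)\ell(S,\cdot)}<\infty$. Also, $\ell(s,X_s)\to0$ almost surely because $K\subset\Omega_\nu$. By dominated convergence, the limit as $s\to0$ is $\int\varphi fu$.

Upper semicontinuity follows from (19) and Fatou's lemma. For $x\in\Omega_\nu$, the integral in (6) is almost surely finite, so $u(x)>0$.

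For analyticity, use $e^{-\int_0^SV}=1-\int_0^SV\,e^{-\int_s^SV}ds$ along the path. The Markov property gives
$$u(x)=\int G_S(x-z)\psi(z)\,dz-\int_0^S\!\!\int G_s(x-y)V(s,y)\,u_s(y)\,dy\,ds,$$
where $u_s$ does not depend on $x$ and $0\le u_s(y)\le\mathbb E\psi(y+B_{S-s})$.

Let $x$ range over a compact subset of $\Omega_\nu$. By the change of measure leading to (19) and Cauchy–Schwarz, the inner integral is at most
$$\mathbb E\big[V(s,x+B_s)\psi(x+B_S)\big]\le C\big(\mathbb E\,V(s,Y_s)^2\big)^{1/2}\le Ce^{-c/s}.$$
The last step uses three facts: $V\le Ce^{-c/s}$ near $x$, $V\le Cs^{-2}$ everywhere, and $\mathbb P(|Y_s-x|>\varepsilon)\le Ce^{-c/s}$ for fixed $\varepsilon$.

Replacing $x$ by $x+ix'$ multiplies $|G_s(x-y)|$ by $e^{|x'|^2/2s}$. Both integrals therefore converge absolutely, with locally uniform bounds, when $|x'|^2<c$. They define a holomorphic extension of $u$. ∎

By (7), for $0\le t<1$,
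$$\Phi_y\big(Pz+t(z-Pz)\big)=t\,\Phi_y(z)+\tfrac12(1-t)|Pz-y|^2.\tag{20}$$
So every point of $\Omega_\nu$ is joined to $K$ by a segment inside $\Omega_\nu$, and $\partial\Omega_\nu=\{\min_{y\in H}\Phi_y=0\}$. Likewise, $\Omega_\nu\cap\Omega_{\nu'}$ is connected.

A nonzero real-analytic function on a connected open set has a null zero set. Hence, if the output laws agree locally, there is $\lambda>0$ such that
$$u'=\lambda u\quad\text{on }\Omega_\nu\cap\Omega_{\nu'}.\tag{21}$$

### C.2 Proof of Theorem 3

Let $x\in\Gamma$ with $R=|x|\to\infty$. By (7) and (9), $x\in\Omega_\nu\cap\Omega_{\nu'}$ for large $R$.

**Step 1: linearization.** Let $\mathcal G=\{\sup_s|W_s|\le R^{2/3}\}$. Gaussian concentration gives $\mathbb P(\mathcal G^c)\le Ce^{-cR^{4/3}}$. By Cauchy–Schwarz, $\mathcal G^c$ contributes $O(e^{-cR^{4/3}})$ to each expectation below.

On $\mathcal G$, for $y\in H\cup H'$, (7) and (9) give
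$$\frac{\Phi_y(Y_s)}s\ge\beta\big(h_K(x)-\langle x,y\rangle\big)+\Big(\frac1s-\frac1S\Big)\big(\omega R-CR^{2/3}\big)-CR^{2/3}.$$
The middle term absorbs any fixed power of $1/s$. So Lemma A.1(a) gives, uniformly in $s$,
$$s^{-2}r(s,Y_s)\le e^{-\beta\omega R+o(R)},\qquad s^{-2}\rho^{|\mu|}(s,Y_s)\le e^{-\beta\Xi(x)+o(R)}.$$
By Lemma A.1(b,c), we get $|J|+|J'|\le e^{-\beta\omega R+o(R)}$ on $\mathcal G$, and
$$e^{J'}-e^J=(\gamma-1)\rho^\mu(S,Y_S)+O\big(e^{-\beta\Xi(x)-\beta\omega R+o(R)}\big).$$
By (8), $1/L_f(Y_S/S)=e^{-\beta h_K(x)+o(R)}$ on $\mathcal G$. In particular, $U'(x)/U(x)\to1$, so $\lambda=1$ in (21).

Put $\Psi=L_\mu/L_f^2$. Taking expectations and writing $\xi=\beta x$, the equality $U'=U$ gives
$$|(\Psi*G_\beta)(\xi)|\le\exp\big(h_M(\xi)-2h_K(\xi)-\omega|\xi|+o(|\xi|)\big),\qquad\xi\in\Gamma.\tag{22}$$

**Step 2: removing the convolution.** By Lemma A.2(a) and (8),
$$\log|\Psi(\xi_j)|=h_M(\xi_j)-2h_K(\xi_j)+o(|\xi_j|).$$
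Let $\Psi_j(w)=\Psi(\xi_j+w)/\Psi(\xi_j)$. For fixed $w$, the point $\xi_j+w$ eventually lies in $\Gamma$. So (22) gives $(\Psi_j*G_\beta)(w)\to0$.

Since $\log L_f$ is Lipschitz, Lemma A.2(b) gives
$$|\Psi_j(w)|\le\exp\big(C|w|+C|w|^2/|\xi_j|\big).$$
With Cauchy's estimates, it also shows that the $\Psi_j$ are equicontinuous on bounded sets. A subsequence therefore converges locally uniformly to a continuous function $\Psi_\infty$, with $\Psi_\infty(0)=1$ and $|\Psi_\infty(w)|\le e^{C|w|}$.

By dominated convergence, $\Psi_\infty*G_\beta\equiv0$. This says that the Laplace transform of $\Psi_\infty G_\beta$ vanishes identically. Hence $\Psi_\infty\equiv0$, a contradiction. ∎

### C.3 Proof of Theorem 4

**Vanishing on the boundary.** By Lemma C.1, it suffices to show that $u(b)=0$ for each $b\in\partial\Omega_\nu$. Let $a=Pb$, and let $y$ be a point of $H$ nearest to $b$. Then $\Phi_y(b)=0$.

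Writing $m_s^\nu$ for the posterior mean under $\nu$, we have
$$\nabla\ell=\frac{\rho^\nu}{1+\rho^\nu}\cdot\frac{m_s^\nu-m_s}s.$$
As $(s,z)\to(0,b)$, the posterior under $f$ concentrates at $a$, and the posterior under $\nu$ concentrates on the points of $H$ nearest to $b$. Each such point $\tilde y$ satisfies
$$\langle\tilde y-a,b-a\rangle=\tfrac12|\tilde y-a|^2\ge\tfrac12d_0^2.$$
Hence $|m_s^\nu-m_s|\ge c$ near $(0,b)$.

Let $\mathcal U$ be a nonempty bounded open subset of $\{w:\langle w,y-a\rangle>1\}$. Take $z=b+\sqrt s\,w$ with $w\in\mathcal U$, and $\tilde y\in\mathcal B(y,s)\cap H$. Since $\nabla\Phi_y$ is Lipschitz and equals $a-y$ at $b$, we have $\Phi_{\tilde y}(z)\le-\sqrt s+Cs$. Thickness and Lemma A.1(a) then give
$$\rho^\nu(s,z)\ge cs^pe^{1/\sqrt s-C}\ge1$$
for small $s$. So $V(s,b+\sqrt s\,w)\ge cs^{-2}$ for all $w\in\mathcal U$ and all small $s$.

Put $O_t=t^{-1}\operatorname{Leb}\{s\le t:B_s/\sqrt s\in\mathcal U\}$. By scaling, the law of $O_t$ does not depend on $t$. By Blumenthal's zero–one law, $B_s/\sqrt s$ visits $\mathcal U$ at arbitrarily small times almost surely. Since $\mathcal U$ is open, $O_1>0$ almost surely. For all small $t$,
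$$\int_0^SV(s,b+B_s)\,ds\ge c\,O_t/t.$$
The right side tends to infinity in probability as $t\to0$. The integral is therefore almost surely infinite, and $u(b)=0$.

**Part 1.** Suppose that $x\in\Omega_{\nu'}\setminus\Omega_\nu$. By (20), the segment from $Px$ to $x$ lies in $\Omega_{\nu'}$. Let $b$ be its first point outside $\Omega_\nu$. Passing to the limit along the segment in (21) gives $u'(b)=0$. This contradicts the positivity of $u'$ on $\Omega_{\nu'}$. The reverse inclusion follows by symmetry.

**Part 2.** Let $y$ be visible, with center $b$, and let $a=Pb$. Then $b\in\partial\Omega_\nu=\partial\Omega_{\nu'}$, so $\Phi_{y'}(b)=0$ for some $y'\in H'$. Because $y$ is the unique minimizer at $b$, the function $\min_{\tilde y\in H}\Phi_{\tilde y}$ has derivative $\langle a-y,e\rangle$ at $b$ in each direction $e$.

If $a-y'$ were not a positive multiple of $a-y$, some $e$ would satisfy $\langle a-y',e\rangle<0<\langle a-y,e\rangle$. Then $b+te\in\Omega_\nu\setminus\Omega_{\nu'}$ for small $t>0$, contradicting Part 1. So $y$ and $y'$ lie on the same open ray from $a$. Both also lie on the sphere centered at $b$ that passes through $a$. Hence $y=y'$.

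**Part 3.** There is a nonempty open cone on which $h_H<h_K$. Each ray in this cone eventually lies in $\Omega_\nu=\Omega_{\nu'}$. By (7), $h_{H'}\le h_K$ on the cone.

Suppose that equality held throughout the cone. At a point where this convex function is differentiable, its gradient would belong to both $K$ and $H'$, which is impossible. So $K$ protrudes beyond $\nu$ and $\nu'$ in a common direction, and Theorem 3 applies. ∎

### C.4 Proof of Corollary 2

The set $\mathcal M$ is compact and metrizable in the weak topology, and the bounds of Lemma A.1 are uniform on it. Suppose that $\nu_n\to\nu$ in $\mathcal M$. Then the corresponding functions $\ell$ and their spatial derivatives converge locally uniformly on $(0,S]\times\mathbb R^d$. Near $K$, they are uniformly $O(e^{-c/s})$.

Consequently, the functions $u$ converge pointwise on $\operatorname{int}K$. For DDIM, this follows from (4), (11) and continuous dependence of solutions. For DDPM, it follows from (19) and dominated convergence. By Scheffé's lemma, the map $\nu\mapsto Q_\nu$ is continuous. It is injective by Theorem 1 or Theorem 3, so its inverse is continuous on its image.

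Let $\hat Q_n$ be the empirical law of the samples. Let $\hat\nu_n$ minimize the bounded-Lipschitz distance $d_{\rm BL}(Q_{\tilde\nu},\hat Q_n)$ over $\tilde\nu\in\mathcal M$. Then
$$d_{\rm BL}(Q_{\hat\nu_n},Q_\nu)\le2\,d_{\rm BL}(\hat Q_n,Q_\nu)\to0$$
almost surely, and hence $\hat\nu_n\to\nu$ weakly almost surely. ∎
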